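# Online Envy Minimization and Multicolor Discrepancy with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Psomas, Verma and Xie proved that a randomized online algorithm can keep the envy among $n$ agents, or the discrepancy among $n$ colors, at $O(\sqrt{\log T})$ for $T$ steps against an oblivious adversary. Deterministic algorithms incur $\Theta(\sqrt T)$ in both problems. We study how far the randomized guarantees can be derandomized. The number $n\ge2$, the dimension $d\ge2$ and the failure probability are constants, $T$ is known, and the algorithm picks one of $N$ deterministic strategies at random.

When the guarantee must hold at all time steps, we determine both trade-offs up to polylogarithmic factors, and they differ. The optimal envy is $1+\sqrt T/N$, while the optimal discrepancy is $1+\sqrt{T/N}$.

When only the final step counts, the dimension decides. For $d\ge3$, given any $N$ strategies, a single sequence of nonnegative vectors makes all of them end with discrepancy $\Omega(\sqrt{T/(N\log T)^3})-1$. Polylogarithmic discrepancy therefore needs $\Omega(\log T)$ bits of randomness, or even of advice. For two colors in the plane, and hence for two agents, $O(\log\log T)$ random bits suffice.

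## 1 Introduction

In *online envy minimization*, $T$ indivisible items arrive one by one. Each of $n$ agents announces a value in $[0,1]$ for the current item, which must then be given to one of them for good. The aim is that no agent values another's bundle much above her own. In *online multicolor discrepancy*, the arrivals are vectors in the unit ball of $\mathbb R^d$. Each receives one of $n$ colors, and the sums of the color classes should stay close. An algorithm for the second problem gives one for the first.

For deterministic algorithms, both problems have value $\Theta(\sqrt T)$ (see Spencer, 1977; Benadè et al., 2024). Randomization helps greatly against an *oblivious* adversary, who fixes the input in advance. Building on Alweiss et al. (2021) and Kulkarni et al. (2024), Halpern et al. (2025) obtained $O(\sqrt{\log T})$ for both problems. They showed that this is essentially optimal for both at inverse-polynomial failure probability.

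Their algorithm spends all its randomness before the first arrival. It uses on the order of $T\log T$ bits to draw a deterministic strategy from a precomputed list. This draw is the only thing hidden from the adversary, so the length of the list measures how much obliviousness the algorithm needs. We ask how short the list can be, and whether the two problems remain equivalent as it shrinks.

### 1.1 Our results

We call the strategies in the list *seeds*, so $r$ random bits give $N=2^r$ seeds. Throughout, $n$ and $d$ are fixed and $T$ is known.

For guarantees that hold **at all time steps**, and any constant failure probability, the optimal envy is $1+\sqrt T/N$ up to polylogarithmic factors (Theorem 1). The optimal discrepancy for $d\ge2$ is $1+\sqrt{T/N}$ up to such factors (Theorem 2). The two rates agree at $N=1$ and for $N\ge T$, but not in between. With $\sqrt T$ seeds, envy is polylogarithmic while discrepancy is $\Omega(T^{1/4})$.

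For guarantees **at the final step**, an adversary can no longer defeat the seeds one at a time, because each seed may recover while another is attacked. Theorem 3 shows that three dimensions nevertheless suffice to defeat $T^{1/3-o(1)}$ seeds simultaneously. Theorem 4 shows that three dimensions are necessary. For two colors in the plane, polylogarithmically many seeds can be steered so that, at each moment, most of them have polylogarithmic discrepancy.

| Problem | All time steps | Final step |
|---|---|---|
| Envy, $n=2$ | $(\frac12+o(1))\log_2T$ | $O(\log\log T)$ |
| Envy, $n\ge3$ | $(\frac12+o(1))\log_2T$ | at most $(\frac12+o(1))\log_2T$ |
| Discrepancy, $n=d=2$ | $(1+o(1))\log_2T$ | $O(\log\log T)$ |
| Discrepancy, $n\ge2$, $d\ge3$ | $(1+o(1))\log_2T$ | $\Theta(\log T)$ |

*Table 1: Random bits needed for a polylogarithmic bound with probability $2/3$.*

Each of our lower bounds defeats every seed on one input. It therefore also applies to nonuniform distributions, and to *advice*, where an oracle that knows the input picks the seed.

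Halpern et al. note that discrepancy bounds yield *near-perfect* allocations, in which every agent values all bundles almost equally. The vectors in Theorem 3 are nonnegative. So ending within a polylogarithmic error of a perfect allocation takes $\Theta(\log T)$ bits for three or more agents, but $O(\log\log T)$ bits for two.

We do not determine the final-step bit complexity of envy, the leading constant for $d\ge3$, or the exact order in the plane. The polylogarithmic factors in Theorems 1 and 4 are much larger than $\sqrt{\log T}$, and we make no claims about running time.

### 1.2 Technical overview: all time steps

The lower bound for envy attacks a weighted sum of all surviving seeds. The weights are chosen so that the seeds' decisions can never cancel exactly.

For the upper bound, all seeds round one fractional allocation. Rounding errors between two agents accumulate only when the ratio of their values changes. Such changes also create gains from trade, which the fractional allocation collects as negative envy. The seeds coordinate so that their errors nearly cancel, and the gains then cover the errors of almost every seed. This step has no counterpart for discrepancy, where deviations in both directions count.

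### 1.3 Technical overview: the final step

The lower bound tracks the product $\prod_j\langle u,x_j\rangle$, where $x_j$ is the position of seed $j$ and $u$ is a unit vector. Inputs orthogonal to $u$ leave the product unchanged. In three dimensions they still leave room to push one seed far away. Bernstein's inequality then supplies a new $u$ at which the product has doubled.

In the plane there is no such room. We show that a small team of seeds, with slightly different weights, can imitate a player who makes fractional moves, to within $1/T$. The team then moves toward the origin whenever the adversary displaces the other seeds.

### 1.4 Related work

**Online vector balancing.** Aden-Ali (2026) attains the bound of Kulkarni et al. (2024) in linear time, using fresh randomness at each step. Our rounding lemma combines the linear drift of Alweiss et al. (2021) with the vertex rounding of Beck and Fiala (1981) and Bárány and Grinberg (1981). Maximizing a product of linear forms and applying Bernstein's inequality is an idea from work on plank problems (Ortega-Moreno, 2021; Zhao, 2022).

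**Online fair division.** Benadè et al. (2024) constructed an adversary that ties the ratio of two agents' values to the current imbalance. Theorem 1(a) extends this idea to many algorithms at once. Neoh and Teh (2026) and Cohen et al. (2026) study other fairness notions against adaptive and oblivious adversaries, without limiting randomness.

**Randomness and advice.** Online algorithms with few random bits go back to Reingold et al. (1994). Mikkelsen (2016) relates randomization to advice, and Yan and Gan (2026) count the seeds needed for paging. Theorem 2 is a routine combination of Spencer's adversary, the tail bound of Halpern et al., and the sampling argument of Newman (1991). We include it for comparison with Theorem 1.

## 2 Preliminaries

Logarithms are natural unless marked, $T\ge9$, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive constants that depend only on $n$ and $d$ and may change from line to line.

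**Online envy minimization.** Item $t$ has values $v_t\in[0,1]^n$, and valuations are additive. If $A_i^t$ is the bundle of agent $i$ after step $t$, then $\mathsf{Envy}^t_{i,k}=v_i(A^t_k)-v_i(A^t_i)$ and $\mathsf{Envy}^t=\max_{i,k\in[n]}\mathsf{Envy}^t_{i,k}$.

**Online multicolor discrepancy.** Here $v_t\in\mathbb R^d$ and $\|v_t\|\le1$. If $S_i^t$ is the sum of the vectors of color $i$ after step $t$, then $\mathsf{Disc}^t=\max_{i,k}\|S^t_i-S^t_k\|_\infty$.

The *imbalance* is $x=\sum_{i\ge2}(S_1^t-S_i^t)$, and $\mathsf{Disc}^t\ge\|x\|_\infty/(n-1)$. Coloring $v$ adds $\chi v$ to the imbalance, where $\chi\in\{n-1,-1\}$. We use Spencer's observation that
$$\|z+\chi v\|^2\ge\|z\|^2+\|v\|^2\quad\text{whenever } v\perp z.\tag{1}$$

**Adversary model.** An algorithm is a list of $N$ deterministic online algorithms, its seeds, one of which is chosen uniformly. The adversary knows the list but not the choice. It can simulate all seeds while writing down the input, and it can pad a short input with zeros. Each seed can likewise simulate the others, so we describe their decisions jointly.

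### 2.1 Other technical preliminaries

*Bernstein's inequality* states that a real trigonometric polynomial $f$ of degree at most $D$ satisfies $\max|f'|\le D\max|f|$. We also use the following result.

**Proposition 1** (Halpern et al., 2025, Theorem 5). *For every $T$ and $p\in(0,1/2]$, there is a randomized online algorithm that, on every fixed input, has $\max_t\mathsf{Disc}^t\le C(\sqrt{\log T}+\sqrt{\log(1/p)})$ with probability at least $1-p$.*

Our two main algorithms share a rounding lemma, proved in Appendix A. Let $e_1,\dots,e_n$ be the standard basis, and put
$$Z=\Big\{X\in\mathbb R^n:\sum_iX_i=0\Big\},\qquad B=256n^2(1+\log T).$$

**Lemma 1.** *Consider at most $T$ seeds $j$ and at most $n^2$ indices $g$. At step $t$ we are given the following data, which may depend on the past:*

- *a probability vector $x_t\in\mathbb R^n$ with entries at least $1/(2n)$;*
- *a linear map $R_t:Z\to Z$ of norm at most $1+1/(2B)$;*
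- *weights $\lambda^t_{j,g}\in[-1,1]$, where $\lambda^0_{j,g}=0$.*

*One can choose $i_j^t\in[n]$ online and deterministically so that the vectors*
$$X_j^0=0,\qquad X_j^t=R_tX_j^{t-1}+e_{i_j^t}-x_t,\qquad H_g^t=\sum_j\lambda^t_{j,g}X_j^t$$
*satisfy $\|X_j^t\|\le B/(4n)$ and*
$$\|H_g^t\|\le\Big(1-\frac1{2B}\Big)\|H_g^{t-1}\|+B\sum_j|\lambda^t_{j,g}-\lambda^{t-1}_{j,g}|+2n^3.\tag{2}$$

## 3 Performance at all time steps

**Theorem 1.** *Let $n\ge2$ and $N\ge1$.*

*(a) For any $N$ seeds, there is a sequence of $T$ items on which every seed has*
$$\max_t\mathsf{Envy}^t\ge\frac{\sqrt T}{4n^2N}-1.$$

*(b) For every $\delta\in(0,1)$, there are $N$ seeds such that, on every sequence of $T$ items, all but at most $\delta N$ of them have*
$$\max_t\mathsf{Envy}^t\le\frac C\delta(\log T)^{4n+4}\Big(1+\frac{\sqrt T}N\Big).$$

### 3.1 Lower bound for online envy minimization

*Proof of Theorem 1(a).* Let $K=\sqrt T/(4n^2N)-1$, and assume $K>0$. Every item will have values of the form $(a,b,\dots,b)$. For seed $j$, let
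$$E_j=\Big(\sum_{i\ge2}\mathsf{Envy}_{1,i},\ \sum_{i\ge2}\mathsf{Envy}_{i,1}\Big).$$
An item changes $E_j$ by $\chi_j(-a,b)$, where $\chi_j\in\{n-1,-1\}$.

A seed is *active* until its envy first exceeds $K$. Before each step, give weight $1/n$ to the active seed of smallest index, weight $1$ to the other active seeds, and weight $0$ to the rest. Let $z\in\mathbb R^2$ be the sum, over all seeds and past steps, of the change in $E_j$ times the weight at that step.

The weight of a seed only decreases. Its contribution to $z$ is therefore a convex combination of values that $E_j$ took no later than the step at which it became inactive. Envy is at most $K+1$ at those times, so both coordinates of $z$ are at most $R:=nN(K+1)$. Hence both coordinates of $q:=(2R,2R)-z$ are at least $R$.

While some seed is active, present $(a,b)=q/\max(q_1,q_2)$. Then $q$ changes by $\sigma(a,-b)$, where $\sigma$ is the weighted sum of the $\chi_j$. Exactly one term of this sum is not an integer, and it equals $(n-1)/n$ or $-1/n$. So $|\sigma|\ge1/n$. Since $aq_2=bq_1$,
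$$(q_1+\sigma a)(q_2-\sigma b)=q_1q_2-\sigma^2ab.$$

The product starts at $4R^2$ and never increases. Thus $q_1,q_2\in[R,4R]$ and $ab\ge1/4$. Each step lowers the product by at least $1/(4n^2)$, and the product stays at least $R^2$. So no seed is active after at most $12n^2R^2<T$ steps. ∎

### 3.2 Gains from changing value ratios

Let $g=(i,k)$ range over ordered pairs of distinct agents, and write
$$(\nabla_vb)_g=v_i(b_i-b_k).$$
This is the amount by which the envy of $i$ toward $k$ falls when an item with values $v$ is divided according to $b$.

For consecutive value vectors $v,v'$, put $\rho_i=v'_i/v_i$ and $\theta_g=|\rho_i-\rho_k|$. Write $\theta_{t,g}$ for this quantity when $(v,v')=(v_{t-1},v_t)$, with $v_0=v_1$.

**Lemma 2.** *Let $\kappa\ge1$ and $v_1,v_2,\dots\in[1/2,1]^n$. One can choose $b_t\in Z$ online and deterministically, with $\|b_t\|_\infty\le1/(4n)$, so that for all $t$ and $g$,*
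$$\sum_{s\le t}(\nabla_{v_s}b_s)_g\ge c\sum_{s\le t}\min(\kappa\theta_{s,g}^2,\theta_{s,g})-C\kappa.$$

*Proof.* We give a procedure for disjoint pairs of consecutive items, with outputs in $Q=\{b\in Z:\|b\|_\infty\le1/(8n)\}$. One copy handles the pairs $(1,2),(3,4),\dots$, a second handles $(2,3),(4,5),\dots$, and we add their outputs.

Let $c_0=1/(80n)$ and $c_1=c_0/(16n^2)$. The procedure keeps accounts $A_g$, initially zero. At the start of a pair $(v,v')$, set $w_g=\exp(-A_g/\kappa)$ and
$$J_v(b)=\sum_{g=(i,k)}w_g\Big[(\nabla_vb)_g-\frac2\kappa(b_i-b_k)^2\Big].$$
Output a maximizer $b$ of $J_v$ on $Q$, and then a maximizer $b'$ of $J_{v'}$ on $Q$. Put $\Delta=\nabla_vb+\nabla_{v'}b'$ and $m_g=\min(\kappa\theta_g^2,\theta_g)$. Add $\Delta_g-c_1m_g$ to $A_g$.

We claim that
$$J_v(b)+J_{v'}(b')\ge\frac{c_0}8w_hm_h\quad\text{for every ordered pair } h.\tag{3}$$
It suffices to exhibit test vectors in $Q$, and these may depend on both $v$ and $v'$. We take them from a proper scoring rule (Savage, 1971).

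If $\theta_h=0$, use zero vectors. Otherwise let $I_g\subseteq[1/2,2]$ denote the interval between $\rho_i$ and $\rho_k$, let $\alpha=c_0\min(\kappa,1/\theta_h)$, and put
$$\beta_i=-\alpha\int_{I_h\cap[0,\rho_i]}r\,dr,\qquad\beta'_i=\alpha\int_{I_h\cap[0,\rho_i]}dr.$$
After subtracting their means, both vectors lie in $Q$. If $\mu$ is the length of $I_g\cap I_h$, then
$$(\nabla_v\beta+\nabla_{v'}\beta')_g=v_i\alpha\int_{I_g\cap I_h}|\rho_i-r|\,dr\ge\frac{\alpha\mu^2}4.$$
The two quadratic penalties for $g$ total at most $10\alpha^2\mu^2/\kappa\le\alpha\mu^2/8$. So every $g$ contributes a nonnegative amount, and $h$ contributes at least $w_h\alpha\theta_h^2/8$. This proves (3).

We have $|\Delta_g|\le1/4$ and $m_g\le3/2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$e^{(c_1m_g-\Delta_g)/\kappa}\le1-\frac{\Delta_g}\kappa+\frac{\Delta_g^2}{\kappa^2}+\frac{2c_1m_g}\kappa.$$
Also $\Delta_g^2\le2(b_i-b_k)^2+2(b'_i-b'_k)^2$. Hence $\sum_gw_g$ increases by at most
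$$\frac1\kappa\Big(2c_1\sum_gw_gm_g-J_v(b)-J_{v'}(b')\Big),$$
which is nonpositive by (3). Thus $\sum_gw_g\le n^2$ and $A_g\ge-2\kappa\log n$ throughout. An unfinished pair changes the sum in the lemma by less than $1$. ∎

The next lemma converts a rounding error from the units of one item to those of the next. The loss for a pair of agents depends only on that pair's own $\theta_g$.

**Lemma 3.** *Let $\eta\le1/2$ and $v,v'\in[1-\eta,1]^n$. There is a linear map $R:Z\to Z$ of norm at most $1+C\eta$ such that $|(\nabla_vX-\nabla_{v'}RX)_g|\le C\theta_g\|X\|$ for all $g$ and $X\in Z$.*

*Proof.* Relabel the agents so that $\rho_1\le\dots\le\rho_n$, and define $RX\in Z$ by
$$(RX)_l-(RX)_{l+1}=(X_l-X_{l+1})/\rho_l.$$
The norm bound follows from $|1/\rho_l-1|\le2\eta$. For $g=(i,k)$,
$$(\nabla_vX-\nabla_{v'}RX)_g=\pm v_i\sum_{\min(i,k)\le l<\max(i,k)}(1-\rho_i/\rho_l)(X_l-X_{l+1}).$$
Every $\rho_l$ in this sum is at least $1/2$ and lies between $\rho_i$ and $\rho_k$. ∎

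### 3.3 Near-optimal online envy minimization

*Proof of Theorem 1(b).* We may assume $N\le T$. Otherwise, split the seeds into groups of size between $T/3$ and $T$, and treat each group separately. Choose $\eta=c/B$ so that the maps of Lemma 3 have norm at most $1+1/(2B)$.

We first suppose that all values lie in $[1-\eta,1]$. For any $\gamma\in(0,1)$, we show that all but $\gamma N$ seeds can be made to satisfy
$$\max_t\mathsf{Envy}^t\le\frac C\gamma(\log T)^4\Big(1+\frac{\sqrt T}N\Big).\tag{4}$$
The parameters $\varepsilon\in[0,1]$ and $L>0$ are fixed below.

**The fractional allocation.** Let $b_t$ and $\tilde b_t$ be given by Lemma 2 with $\kappa=1$ and $\kappa=\sqrt T$, respectively. Set $x_t=\frac1n\mathbf 1+b_t+\varepsilon\tilde b_t$, whose entries are at least $1/(2n)$. Write $V_g^t=\sum_{s\le t}\theta_{s,g}$ and $W_g^t=\sum_{s\le t}\theta_{s,g}^2$. Since $\min(\sqrt T\theta^2,\theta)\ge\theta-1/\sqrt T$,
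$$u_g^t:=\sum_{s\le t}(\nabla_{v_s}x_s)_g\ge c_2(\varepsilon V_g^t+W_g^t)-C(1+\varepsilon\sqrt T)\tag{5}$$
for a constant $c_2>0$.

**The rounding.** Let $R_t$ be the map of Lemma 3 for $(v_{t-1},v_t)$, and define the linear functional $\ell_{t,g}(X)=(\nabla_{v_{t-1}}X-\nabla_{v_t}R_tX)_g$. Apply Lemma 1 with
$$\lambda^t_{j,g}=\operatorname{clip}\big(\lambda^{t-1}_{j,g}+\ell_{t,g}(X_j^{t-1})/L\big),$$
where clip is the projection onto $[-1,1]$. Seed $j$ gives item $t$ to agent $i_j^t$.

Fix $g$ and drop it from the notation. Let the *overflow* $O_j^t$ be $L$ times the total absolute amount clipped from the weight of seed $j$ up to time $t$. Telescoping the recursion for $X_j^t$ shows that, for seed $j$,
$$-\mathsf{Envy}^t_g=u^t+(\nabla_{v_t}X_j^t)_g+\sum_{s\le t}\ell_s(X_j^{s-1})\ge u^t-B-L-O_j^t.\tag{6}$$

**The total overflow is small.** At step $s$, each weight changes by at most $CB\theta_s/L$. So (2) gives
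$$\|H^t\|\le CB+\frac{CB^2N}L\sum_{s\le t}\Big(1-\frac1{2B}\Big)^{t-s}\theta_s.$$
Let $O^t=\sum_jO_j^t$. Sum the inequality $z^2\ge\operatorname{clip}(z)^2+2|z-\operatorname{clip}(z)|$ over all seeds and steps. By linearity of $\ell_s$,
$$O^t\le\sum_{s\le t}\Big(\ell_s(H^{s-1})+\frac1{2L}\sum_j\ell_s(X_j^{s-1})^2\Big)\le C_2\Big(BV^t+\frac{B^3N}LW^t\Big)\tag{7}$$
for a constant $C_2$. The last step uses $|\ell_s(X)|\le C\theta_s\|X\|$ and $2\theta_r\theta_s\le\theta_r^2+\theta_s^2$.

**Few seeds carry much of it.** For $\beta>0$, call seed $j$ *spoiled* if $O_j^t>1+\beta O^t$ for some $t$. We have $O^T\le CNBT$, so at such a time $O^t\in[2^l,2^{l+1})$ for an integer $0\le l\le C\log T$.

At the last time the total lies in this range, every seed spoiled within the range has overflow above $\beta2^l$. There are at most $2/\beta$ such seeds. Taking $\beta=C\log T/(\gamma N)$, at most $\gamma N$ seeds are spoiled in total over all $g$.

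Now set $\varepsilon=C_2\beta B/c_2$ and $L=C_2\beta B^3N/c_2$. If $\varepsilon\le1$, then (5), (6) and (7) bound the envy of every unspoiled seed by $C(1+\varepsilon\sqrt T)+B+L$. This gives (4).

If $\varepsilon>1$, then (4) follows from a deterministic $O(\sqrt T)$ bound. To obtain one, always choose the recipient that minimizes $\sum_g\mathsf{Envy}_g^2$. A uniformly random recipient would raise this sum by $O(1)$ in expectation, so the best one does no worse.

**General values.** Raise all values below $1/T$ to $1/T$, which changes each envy by at most $1$. Classify items by the vector $(\lfloor\log_{1-\eta}v_i\rfloor)_{i\in[n]}$. There are $M\le(C\log^2T)^n$ classes.

Within a class, the values of each agent are a fixed number at most $1$ times values in $[1-\eta,1]$. Run the construction above on each class with $\gamma=\delta/M$, and add the $M$ bounds (4). ∎

### 3.4 Near-optimal online multicolor discrepancy

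**Theorem 2.** *Let $n,d\ge2$ and $N\ge1$.*

*(a) For any $N$ seeds, there is a sequence of $T$ vectors on which every seed has $\max_t\mathsf{Disc}^t\ge\sqrt{\lfloor T/N\rfloor}/(2n)$.*

*(b) For every $\delta\in(0,1)$, there are $N$ seeds such that, on every sequence of $T$ vectors, all but at most $\delta N$ of them have $\max_t\mathsf{Disc}^t\le C\sqrt{\delta^{-1}\log T}\,(1+\sqrt{T/N})$.*

*Proof.* (a) Work in the first two coordinates. For each seed in turn, present $\lfloor T/N\rfloor$ unit vectors, each orthogonal to that seed's current imbalance, and apply (1).

(b) Round the input to a $(1/T)$-net of the unit ball of size at most $(3T)^d$. This changes the discrepancy by at most $1$. Draw $N$ independent random tapes for the algorithm of Proposition 1, with
$$\log(1/p)=\frac{N+dT\log(3T)}{\delta N}.$$
The probability that more than $\delta N$ of them fail on some rounded input is at most $(3T)^{dT}2^Np^{\delta N}<1$. Fix tapes for which this does not happen. ∎

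## 4 Performance at the final step

### 4.1 Lower bound in three dimensions

**Theorem 3.** *Let $n\ge2$ and $d\ge3$. For any $N$ seeds, there is a sequence of $T$ nonnegative vectors on which every seed has*
$$\mathsf{Disc}^T\ge c\sqrt{\frac T{(N\log T)^3}}-1.$$

*Proof.* Work in the first three coordinates. Let $\bar e=(1,1,1)/\sqrt3$, and fix a unit vector $u_0\perp\bar e$. Let $x_j$ be $u_0$ plus the current imbalance of seed $j$, so that $\|x_j\|\le nT$ up to time $T$. For a parameter $K\ge1$, put
$$M=\lceil200N\log(nT)\rceil,\qquad D=M+N,\qquad R=\pi DK,$$
and consider the polynomial
$$P(u)=\langle u,u_0\rangle^M\prod_{j=1}^N\langle u,x_j\rangle.$$
The adversary holds a unit vector $u$ with $|P(u)|\ge1$, initially $u_0$.

**The available vectors.** The first factor of $P$ serves to keep the input nonnegative. From $|P(u)|\ge1$ we get $|\langle u,u_0\rangle|\ge\exp(-1/200)$, and so $|\langle u,\bar e\rangle|\le1/10$.

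Let $f$ be the normalized projection of $\bar e$ onto $u^\perp$, and complete it to an orthonormal basis $f,f'$ of $u^\perp$. Then $\|f-\bar e\|\le1/9$. For $|s|\le1/3$, the vector $f+sf'$ is within $4/9<1/\sqrt3$ of $\bar e$. Hence $(f+sf')/2$ is nonnegative, and its norm lies in $[1/2,1]$.

**One round.** If $|\langle u,x_j\rangle|\ge K$ for all $j$, the adversary stops. Otherwise it picks a seed $j$ with $|\langle u,x_j\rangle|<K$ and repeats the following while $\|x_j\|<R$.

Let $z=z_1f+z_2f'$ be $4Rf'$ plus the projection of $x_j$ onto $u^\perp$. Then $|z_1|<R$ and $z_2>3R$. Present $(f+sf')/2$ with $s=-z_1/z_2$. This vector is orthogonal to $z$, so $\|z\|^2$ grows by at least $1/4$ by (1). Since $\|z\|<5R$ while $\|x_j\|<R$, the loop ends within $101R^2$ steps.

All vectors presented in the loop are orthogonal to $u$. So $P(u)$ and $\langle u,x_j\rangle$ are unchanged, whatever the seeds did. But now $\|x_j\|\ge R$, so there is a unit vector $u'\perp x_j$ whose angle from $u$ is at most
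$$\arcsin(K/R)\le\frac1{2D}.$$
On the great circle through $u$ and $u'$, the current $P$ is a trigonometric polynomial of degree at most $D$ that vanishes at $u'$. Bernstein's inequality gives
$$|P(u)|\le\frac12\max_{\|w\|=1}|P(w)|.$$
The adversary ends the round by replacing $u$ with a maximizer of $|P|$.

**Putting it together.** Each round at least doubles $|P(u)|$, and $|P|\le(nT)^N$ on the sphere up to time $T$. So at most $N\log_2(nT)$ rounds are completed by then. The adversary therefore stops by time $T$ provided that
$$101R^2\,(N\log_2(nT)+1)\le T.$$
This holds for $K=c\sqrt{T/(N\log T)^3}$. If this $K$ is below $1$, the theorem is trivial. Otherwise, when the adversary stops, every seed has an imbalance of norm at least $K-1$, and hence discrepancy at least $(K-1)/(\sqrt3(n-1))$. ∎

### 4.2 Upper bound in the plane

**Theorem 4.** *Let $n=d=2$ and $N\le T$. There are $N$ seeds such that, on every sequence of $T$ vectors and at every time $t$, all but at most $C\log^6T$ of them have $\mathsf{Disc}^t\le CN^3\log^5T$. The exceptional set may depend on $t$.*

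Taking $N$ to be a power of two of order $\delta^{-1}\log^6T$ gives the following.

**Corollary 1.** *For every fixed $\delta\in(0,1)$, there is an online algorithm for two colors in the plane that uses $O(\log\log T)$ random bits and has $\mathsf{Disc}^T=O(\log^{23}T)$ with probability at least $1-\delta$. The same holds for $\mathsf{Envy}^T$ with two agents.*

We identify the two colors with signs. Vectors with $\|v\|_\infty<1/T$ contribute at most $1$ in total and are signed arbitrarily. Let $\eta=1/(4B)$. Classify the remaining vectors by which coordinate is larger in absolute value, and by $\lfloor\log_{1-\eta}\|v\|_\infty\rfloor$. We treat the $O(\log^2T)$ classes separately.

Negating a vector is harmless, since its sign can be flipped too. After rescaling and possibly swapping coordinates, the vectors of one class thus have the form
$$v_t=a_t(1,s_t),\qquad a_t\in[1-\eta,1],\quad|s_t|\le1.$$
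Let $(P_j,Y_j)$ be the signed sum of seed $j$ within the class. It suffices to keep $|P_j|\le B+1$ for all seeds, and $|Y_j|\le CN^3\log^3T$ for all but $C\log^4T$ of them.

Put $q=1+\lceil20\log T\rceil$, $\zeta=1/(4q)$ and $\Lambda=4N^2B^2$.

**Lemma 4.** *There is a list of $m=O(\log^3T)$ weights in $[1,1+\zeta]$ with the following property. At any time, choose a team $\mathcal T$ of $m$ seeds, assign them these weights $w_j$, and choose signs $\sigma_j$ for $j\in\mathcal T$. The seeds can then play so that their displacements $(p_j,y_j)$ since that time always satisfy $|p_j|\le B$ and*
$$\sum_{j\in\mathcal T}w_j\sigma_jy_j+3\sum_{j\notin\mathcal T}|y_j|\le\Lambda.\tag{8}$$

*Proof.* Count time from the choice of the team, with $a_0=1$ and $s_0=0$. Let $\Delta_t=s_t-s_{t-1}$ and $z_j^t=y_j^t-s_tp_j^t$. Then
$$z_j^t=z_j^{t-1}-\Delta_tp_j^{t-1},$$
so $z_j^t$ is known before the signs of step $t$ are chosen.

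**Seeds outside the team.** Let $L=NB^2$ and $\psi(z)=\sqrt{L^2+z^2}$. Apply Lemma 1 to these seeds with $x_t=(1/2,1/2)$, with $R_t$ equal to multiplication by $a_{t-1}/a_t$, and with weights $\psi'(z_j^t)$.

Then $p_j^t$ is $a_t$ times the difference of the two coordinates of $X_j^t$, so $|p_j^t|\le B$. Since $0\le\psi''\le1/L$, each weight changes by at most $2B/L$ per step. By (2), the quantity
$$h_t=\sum_{j\notin\mathcal T}\psi'(z_j^t)p_j^t$$
satisfies $|h_t|\le CB$. Taylor's theorem gives
$$\sum_{j\notin\mathcal T}\big(\psi(z_j^t)-\psi(z_j^{t-1})\big)\le-\Delta_th_{t-1}+\tfrac12\Delta_t^2.\tag{9}$$

**The team.** The team moves after the other seeds. It keeps $\Pi_t=\sum_{j\in\mathcal T}w_j\sigma_jp_j^t$ within $1/T$ of the target $-3(h_t+s_t)$.

It consists of groups $l=0,1,\dots,\lceil\log_2T\rceil$ of a common even size. Group $0$ has weight $1$, and group $l\ge1$ has weight $1+\zeta2^{-l}$. Let $S_l$ be the sum of $\sigma_jp_j$ over group $l$, and let $S=\sum_{l\ge0}S_l$. Then
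$$\Pi=S+\zeta\sum_{l\ge1}2^{-l}S_l.$$

We choose new values of $S,S_1,S_2,\dots$ in this order, each differing from its old value by a multiple of $2a_t$. First choose $S$ within $1$ of the target. Then choose each $S_l$ within $1$ of the remaining error divided by $\zeta2^{-l}$. After $S_l$ is chosen the error is at most $\zeta2^{-l}$, so the final error is at most $1/T$.

These choices give $|S|\le CB$ and $|S_l|\le3/\zeta$ for $l\ge1$. So every $|S_l|$, including $|S_0|$, is bounded by an integer $A=O(\log^2T)$. Let each group have size $4A$. In one step, such a group can change its sum by any multiple of $2a_t$ of absolute value at most $2A$. Hence the new values can be realized.

Within a group, the members that increase $\sigma_jp_j$ are taken to be those with the smallest current values. The values in a group then stay within $2$ of one another. Their mean is at most $1$ in absolute value, so $|p_j|\le3$.

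**The sum.** At step $t$, the quantity $\sum_{j\in\mathcal T}w_j\sigma_jz_j$ changes by
$$-\Delta_t\Pi_{t-1}\le3\Delta_t(h_{t-1}+s_{t-1})+2/T.$$
Adding three times (9) gives at most $\frac32(s_t^2-s_{t-1}^2)+2/T$, which telescopes. Therefore
$$\sum_{j\in\mathcal T}w_j\sigma_jz_j+3\sum_{j\notin\mathcal T}\psi(z_j)\le3NL+4.$$
Since $|z|\le\psi(z)$ and $|y_j-z_j|\le B$, inequality (8) follows. ∎

*Proof of Theorem 4.* Assume $N>qm$, as otherwise the theorem is vacuous.

**The potentials.** Create $N$ slots, divided into $q$ blocks of size $m$ and a last block holding the rest. Block $i\le q$ carries the weights of Lemma 4 multiplied by $(1+\zeta)^{2(i-1)}$. Slots in the last block have weight $(1+\zeta)^{2q}$.

All weights lie in $[1,2]$, and a weight in a later block exceeds one in an earlier block by at least $\zeta$. List them as $\omega_1\le\dots\le\omega_N$. Let $r_1\ge\dots\ge r_N$ be the sorted values $|Y_j|$, and define
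$$\Phi_i=\sum_{k>im}\omega_kr_k,\qquad0\le i\le q.$$
By the rearrangement inequality, $\Phi_i$ is the minimum of the corresponding sum over all assignments of seeds to slots.

Let $K=9N^2B^2$, $U=100qNK$ and $U_i=0.95^{\,i-q+1}U$. Then $\Phi_0\le2NT\le U_0$ always. The algorithm runs in epochs, and between epochs it maintains
$$|P_j|\le1\ \text{ for all }j,\qquad\Phi_i\le U_i\ \text{ for }0\le i\le q-1.\tag{10}$$

Call a level $i\in\{1,\dots,q-1\}$ *tight* if $\Phi_i\ge0.9U_{i-1}$. A level that is not tight can grow by $0.05U$ without violating (10). In a *greedy step*, each seed takes the sign opposite to that of $P_j$. If no level is tight, the epoch is a single greedy step. This raises each $\Phi_i$ by at most $2N$ and preserves (10).

**An epoch with a tight level.** Let $i$ be the largest tight level, and place the seeds in the slots in sorted order.

Block $i$ has weighted sum $\Phi_{i-1}-\Phi_i\le0.1U_{i-1}$. Block $i+1$ has at most twice that, so $\Phi_{i+1}\ge0.7U_{i-1}$. Hence the seed $j^*$ in the first slot after block $i+1$ has $|Y_{j^*}|\ge U/(3N)$. The same then holds for all seeds in block $i+1$.

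Make block $i+1$ the team, with $\sigma_j=\operatorname{sign}Y_j$. Follow Lemma 4 until one of two things happens:

1. a seed outside the team has $|y_j|\ge K$;
2. a team member has $\sigma_jY_j\le1$.

Each $Y_j$ moves by at most $1$ per step, so no team member has changed sign. End the epoch with $\lceil2B\rceil$ greedy steps. These restore $|P_j|\le1$ and raise each potential by at most $6NB$.

**Levels above $i$.** We bound each potential using the assignment from the start of the epoch. For $i'>i$, the sum involves no team member. So $\Phi_{i'}$ grows by at most $2N(K+1)+6NB\le0.05U$. These levels were not tight, so they still satisfy (10).

**Levels up to $i$.** For $i'\le i$, the sum involves the whole team. By (8), its increase before the greedy steps is at most
$$2\Lambda-\sum_{j\notin\mathcal T}|y_j|.$$
In case 1, this is at most $2\Lambda-K$. In case 2, exchange the slots of that team member and $j^*$. This lowers the sum by at least
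$$\zeta\Big(\frac U{3N}-K-2\Big)\ge K.$$
In both cases, the change in $\Phi_{i'}$ over the whole epoch is at most $2\Lambda-K+6NB\le0$. This proves (10).

The same estimates show that $\Phi_{q-1}\le2U$ at every moment within an epoch. So at every time, all but $(q-1)m=O(\log^4T)$ seeds have $|Y_j|\le2U=O(N^3\log^3T)$, and all seeds have $|P_j|\le B+1$. Summing over the $O(\log^2T)$ classes proves the theorem. ∎

A constant number of seeds does not suffice for discrepancy in the plane. Attack seed $j$ as in (1) for $T_j$ steps, where $T_1=\lfloor T/2\rfloor$ and $T_{j+1}=\lfloor\sqrt{T_j}/4\rfloor$. The later attacks last at most $\sqrt{T_j}/2$ steps in total, so seed $j$ ends at distance at least $\sqrt{T_j}/2$ from the origin. Polylogarithmic discrepancy therefore needs $\Omega(\log\log T)$ seeds.

## A Missing proof from Section 2

*Proof of Lemma 1.* Let $\varphi(X)=\exp(\|X\|^2/(16B))$. We maintain that the average of $\varphi(X_j)$ over the seeds is at most $e^{1/2}$. There are at most $T$ seeds, so this implies
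$$\|X_j\|^2\le16B(1+\log T)=\frac{B^2}{16n^2}.$$

Consider step $t$. We have $\|R_tX_j^{t-1}\|\le B/(2n)$, so $p_j=x_t-R_tX_j^{t-1}/B$ is a probability vector. Let $A=(1-1/B)R_t$, which has norm at most $1-1/(2B)$, and let $m_j=AX_j^{t-1}$. Choosing $i$ for seed $j$ gives
$$X_j^t=m_j+e_i-p_j.$$

If $i$ is drawn from $p_j$, then $e_i-p_j$ has mean zero and norm at most $\sqrt2$. Hoeffding's lemma, applied to the cross term, gives
$$\mathbb E\,\varphi(m_j+e_i-p_j)\le\exp\Big(\frac{(1+\frac1{4B})\|m_j\|^2+2}{16B}\Big)\le e^{1/(8B)}\varphi(X_j^{t-1})^{1-1/(4B)}.$$
By Jensen's inequality, the average of the right-hand side over $j$ is at most $e^{1/2}$.

Now minimize the linear function $\sum_j\sum_iq_{j,i}\,\varphi(m_j+e_i-p_j)$ over probability vectors $q_j$, subject to
$$\sum_j\lambda^t_{j,g}(q_j-p_j)=0\quad\text{for every }g.$$
The point $q=p$ is feasible. Besides one normalization per seed, there are at most $n^3$ equations. So at an optimal vertex, at most $n^3$ of the $q_j$ have more than one positive entry.

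Let $i_j^t$ minimize $\varphi(m_j+e_i-p_j)$ over the support of $q_j$. This does not increase the objective, so the invariant is preserved. Finally,
$$H_g^t=A\Big(H_g^{t-1}+\sum_j(\lambda^t_{j,g}-\lambda^{t-1}_{j,g})X_j^{t-1}\Big)+\sum_j\lambda^t_{j,g}(e_{i_j^t}-q_j).$$
The last sum has at most $n^3$ nonzero terms, each of norm at most $\sqrt2$. This gives (2). ∎
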